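\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tol}{\mathrm{tol}}
\DeclareMathOperator{\diag}{diag}

\title{Adaptive Terminal Caputo Fractional Gradient Descent with Exact Line Search
Can Be Quadratically Slower Than Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adaptive terminal Caputo fractional gradient descent (AT-CFGD) of Shin,
Darbon and Karniadakis with exact line search. On quadratic functions the method depends
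on a lag $L$ and a real parameter $\gamma$. Consider positive definite quadratics with
condition number at most $\kappa$ whose Hessian diagonal has relative spread at most
$h\in[0,1]$. For fixed $L$, every $\gamma<0$ and all large $\kappa$, we prove that the
number of iterations needed to reduce the objective gap by a factor $\tol\le 1/2$ is
\[
\Theta\Big(\big[(1+|\gamma|)\kappa+(h\gamma\kappa)^2\big]\log(1/\tol)\Big)
\]
in the worst case over the objective and the initial points. The constants depend only on
$L$. For fixed $\gamma<0$ and $h>0$ this is of order $\kappa^2$, against $\kappa$ for
gradient descent. The lower bound is attained in dimension at most six, by a run that is
slow at every iteration. Its main ingredient is a canard orbit that circles an almost
fixed level set. The upper bound holds for both signs of $\gamma$, and a similar bound
holds for twice continuously differentiable, smooth, strongly convex functions.
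\end{abstract}

\section{Introduction}

Gradient descent (GD) with exact line search is the usual baseline for smooth strongly
convex minimization. If the condition number is $\kappa$, each step multiplies the
objective gap by at most $(\kappa-1)^2/(\kappa+1)^2$, and quadratic functions attain this
factor \cite{dKGT}. Halving the gap therefore takes $\Theta(\kappa)$ iterations in the
worst case.

Shin, Darbon and Karniadakis \cite{SDK} replaced the gradient by a scaled, coordinatewise
Caputo fractional gradient. Their adaptive terminal method (AT-CFGD) starts the fractional
integrals at the iterate computed $L$ steps earlier. With exact line search it was much
faster than GD on their ill-conditioned test problems, and they asked whether the method
can weaken the dependence of the rate on $\kappa$. Their error bound
\cite[Theorem 3.3]{SDK} concerns constant stepsizes, and it gives convergence under the
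hypothesis that a certain matrix sequence tends to zero.

Later work extended the method to Adam \cite{SDK2}, learned its parameters \cite{SSK}, and
built Caputo directions into conjugate gradient schemes \cite{SA}. The closest analysis is
that of Aggarwal \cite{Agg}. It proves linear convergence for a variant whose terminal is
displaced along the current gradient, with rates no better than those of GD. We know of no
earlier rate, upper or lower, for the combination of lagged terminal and exact line search
that was tested in \cite{SDK}.

For other methods it is known that memory can prevent fast convergence. Conjugate
gradients with a wrong first direction may converge only linearly on a quadratic
\cite{CW,Pow}. On general smooth strongly convex functions there are cycles of the
heavy-ball method \cite{GTD}, computed adversarial examples for a few steps of nonlinear
conjugate gradients \cite{DFST}, and $\Omega(\kappa)$ lower bounds for exact subspace
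methods \cite{KDG}.

We show that AT-CFGD can lose a whole additional power of $\kappa$, already on quadratics
in a fixed dimension. The loss comes from the diagonal of the Hessian, which the
coordinatewise Caputo derivative inserts into the search direction. Let $h$ bound the
relative spread of this diagonal, let $\gamma$ be the parameter of the method (see
\eqref{eq:quad}), and put
\begin{equation}\label{eq:N}
N=N(\kappa,\gamma,h)=(1+|\gamma|)\kappa+(h\gamma\kappa)^2 .
\end{equation}
For a fixed lag $L\ge1$ and exact line search, we prove the following.
\begin{itemize}
\item On positive definite quadratics, AT-CFGD halves the objective gap in $O(N)$
iterations, for every real $\gamma$ and all initial points. A similar bound holds for
smooth strongly convex $C^2$ functions (Theorem~\ref{thm:upper}).
\item For every $\gamma<0$, every $h\in[0,1]$ and all large $\kappa$, there are a quadratic
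in at most six variables and initial points for which each iteration removes only a
fraction $O(1/N)$ of the gap (Theorem~\ref{thm:lower}).
\item Consequently, for fixed $\gamma<0$ the worst case has the same order as for GD
exactly when $h=O(\kappa^{-1/2})$. It has order $\kappa^2$ when $h>0$ is fixed
(Corollary~\ref{cor:main}).
\end{itemize}
Negative $\gamma$ covers the scaled Caputo gradient without its higher-order term. It is
also the sign used in the introductory example and the real-data experiment of \cite{SDK}.
Our slow runs have specially chosen initial points. They limit what can be proved about
the method, and they do not contradict the speed observed in those experiments.

Section~\ref{sec:setup} recalls the method, Section~\ref{sec:analysis} states the bounds,
and Section~\ref{sec:examples} presents the slow examples. The longer proofs are in the
appendices.

\section{Problem Setup and Method}\label{sec:setup}

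Let $f\in C^2(\R^d)$ satisfy $mI\preceq\nabla^2f\preceq MI$, where $m>0$ and
$M/m\le\kappa$. For a sequence $(x_k)$ we write
\[
f_k=f(x_k)-\min f,\qquad g_k=\nabla f(x_k),\qquad s_k=x_k-x_{k-1}.
\]
The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=\ip{x}{Ax}$.

\subsection{Adaptive Terminal Caputo Fractional Gradient Descent}

Fix $\alpha\in(0,1)$, $\beta\in\R$, an integer $L\ge1$ and initial points
$x_{-L},\dots,x_0$. Put $S=x_k-x_{k-L}$, and let $\mathbf e_j$ be the $j$-th coordinate
vector. After a change of variable in the Caputo integrals, the direction of \cite{SDK}
with terminal $x_{k-L}$ has components
\begin{equation}\label{eq:dir}
(d_k)_j=(1-\alpha)\int_0^1\big(\partial_jf+\beta S_j\,\partial_j^2f\big)
(x_k-vS_j\mathbf e_j)\,v^{-\alpha}\,dv .
\end{equation}
This formula also covers $S_j=0$. Throughout the paper, AT-CFGD means
\[
x_{k+1}=x_k-\eta_kd_k,\qquad \eta_k=\arg\min_{\eta\in\R}f(x_k-\eta d_k),
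\]
with $x_{k+1}=x_k$ if $d_k=0$. In particular $\ip{g_{k+1}}{s_{k+1}}=0$ for $k\ge0$.

\subsection{Quadratic Objective Functions}

Let $f$ be quadratic with Hessian $A=(a_{ij})$, and let $D=\diag(A)$ be the diagonal part
of $A$. Then \eqref{eq:dir} becomes
\begin{equation}\label{eq:quad}
d_k=g_k+\gamma D(x_k-x_{k-L}),\qquad \gamma=\beta-\frac{1-\alpha}{2-\alpha}.
\end{equation}
This is the direction analyzed in \cite[Theorem 3.3]{SDK}. (The square roots of $a_{jj}$
in Corollary 3.1 of that paper are a misprint.)

\begin{definition}
For $\kappa\ge1$ and $h\in[0,1]$, the class $\mathcal Q(\kappa,h)$ consists of the
quadratics, in any dimension, whose Hessian is positive definite, has condition number at
most $\kappa$, and satisfies $\min_ja_{jj}\ge(1-h)\max_ja_{jj}$.
\end{definition}

The value $h=1$ puts no restriction on the diagonal. Least squares problems with
standardized features have $h=0$.

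\section{Convergence Analysis: Matching Bounds}\label{sec:analysis}

\subsection{Upper Bound}

The first theorem needs no condition on the parameters or the initial points.

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal Q(\kappa,h)$, $\gamma\in\R$ and $L\ge1$, and let $N$ be given by
\eqref{eq:N}. From any initial points, AT-CFGD satisfies
\begin{equation}\label{eq:upper}
f_k\le\Big(1+\frac1{3LN}\Big)^{-\lfloor k/(L+1)\rfloor}f_0\qquad(k\ge0).
\end{equation}
For any $f\in C^2(\R^d)$ with $0\prec mI\preceq\nabla^2f\preceq MI$ and $M/m\le\kappa$,
the same bound holds with $N$ replaced by $\kappa+\Gamma^2\kappa^2$, where
$\Gamma=|\beta|+\frac{1-\alpha}{2-\alpha}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The quadratic term arises when the memory term in \eqref{eq:quad} is as large as the
gradient while the recent steps lie in directions of low curvature. One might expect this
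situation to be transient. The next theorem shows that it can last forever.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $L\ge1$ there are constants $C_L$ and $\kappa_L\ge 2C_L$ with the following
property. Let $\gamma<0$, $h\in[0,1]$ and $\kappa\ge\kappa_L$. Then there are
$f\in\mathcal Q(\kappa,h)$ in dimension at most six and initial points with $f_0>0$ for
which AT-CFGD satisfies $\eta_k>0$ and
\[
f_{k+1}\ge\Big(1-\frac{C_L}{N(\kappa,\gamma,h)}\Big)f_k\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}, which combines the examples of Section~\ref{sec:examples}.
\end{proof}

Since the stepsizes are positive, restricting the line search to $\eta\ge0$ does not
remove these examples.

\begin{corollary}\label{cor:main}
Let $L\ge1$, $\gamma<0$, $h\in[0,1]$, $\kappa\ge\kappa_L$ and $0<\tol\le1/2$. In the worst
case over $f\in\mathcal Q(\kappa,h)$ and the initial points, the first $k$ with
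$f_k\le\tol\cdot f_0$ is $\Theta(N\log(1/\tol))$. If $\beta\le0$, the worst case over the
$C^2$ functions of Theorem~\ref{thm:upper} is
$\Theta((\kappa+\gamma^2\kappa^2)\log(1/\tol))$. All constants depend only on $L$.
\end{corollary}
\begin{proof}
Combine the two theorems. For the second claim, $\beta\le0$ gives $\Gamma=|\gamma|$, and
$N(\kappa,\gamma,1)\ge\kappa+\gamma^2\kappa^2$.
\end{proof}

Thus no negative $\gamma$, even one chosen as a function of $\kappa$ and $h$, improves the
worst-case order of GD at a fixed lag. Rescaling the variables so that the Hessian diagonal
is constant removes the quadratic term, with $\kappa$ then denoting the condition number
after rescaling.

\begin{remark}
The examples depend on $\gamma$, and we have not optimized the dependence of the constants
on $L$. We prove no lower bound for $\gamma>0$, for random initial points, or for a start
from rest, $x_{-L}=\dots=x_0$.
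\end{remark}

\section{Slow Examples}\label{sec:examples}

We give one example for each of the terms $\kappa$, $|\gamma|\kappa$ and
$(h\gamma\kappa)^2$. The first two are elementary. They are analogues of the zigzag of
steepest descent \cite{Aka} and of the rotating orbits in \cite{GTD,KDG}. The third is the
main construction.

In \eqref{eq:quad} the matrix $D$ is tied to $A$. We first untie them by doubling the
dimension.

\begin{definition}\label{def:orbit}
Let $H$ and $B$ be symmetric positive definite matrices of the same size. A sequence
$(x_k)_{k\ge-L}$ of nonzero vectors is an \emph{orbit of $(H,B)$} if for each $k\ge0$ there
is $\eta_k>0$ such that
\[
0\ne s_{k+1}=\eta_k\big(B(x_k-x_{k-L})-Hx_k\big),\qquad \ip{Hx_{k+1}}{s_{k+1}}=0 .
\]
\end{definition}

\begin{lemma}\label{lem:double}
Let $(x_k)$ be an orbit of $(H,B)$ in $\R^p$, and let $\gamma<0$ satisfy
$|\gamma|\lambda_{\max}(H)\le\lambda_{\min}(B)$. Then there is a run of AT-CFGD with
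positive stepsizes and $f_k=\|x_k\|_H^2$ on a quadratic in $2p$ variables that belongs to
\[
\mathcal Q\left(\frac{2\lambda_{\max}(B)}{|\gamma|\lambda_{\min}(H)},\
1-\frac{\lambda_{\min}(B)}{\lambda_{\max}(B)}\right).
\]
\end{lemma}
\begin{proof}
After an orthogonal change of variables, $B$ is diagonal. Put
\[
G=\frac{2B}{|\gamma|}-\diag(H),\qquad
A=\frac12\begin{pmatrix}H+G&H-G\\H-G&H+G\end{pmatrix},\qquad f(X)=\frac12\|X\|_A^2 .
\]
Then $A(x,x)=(Hx,Hx)$ and $A(x,-x)=(Gx,-Gx)$. The eigenvalues of $G$ lie between
$\lambda_{\max}(H)$ and $2\lambda_{\max}(B)/|\gamma|$, and $\gamma\diag(A)=-(B\oplus B)$.
Hence $f$ lies in the stated class. Along $X_k=(x_k,x_k)$ the direction \eqref{eq:quad}
equals $-(s_{k+1},s_{k+1})/\eta_k$. It is nonzero and orthogonal to $\nabla f(X_{k+1})$, so
$\eta_k$ is the exact line search step.
\end{proof}

\subsection{Small Parameter: A Zigzag}\label{sub:zigzag}

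Let $-1/(8L)\le\gamma<0$ and $r=1-8/\kappa$, with $\kappa$ so large that $r>0$ and
$r^{-L}\le2$. Put
\[
\zeta=1-\tfrac12\big(r^{-L}+(-r)^{-L}\big),\qquad b=\frac{|\gamma|}{1-|\gamma|\zeta},
\]
\[
\lambda_1=1-r+b(1-r^{-L}),\qquad \lambda_2=1+r+b\big(1-(-r)^{-L}\big).
\]
We have $|\zeta|\le1$, $0<b\le1/(4L)$ and $r^{-L}-1\le2L(1-r)$. Hence
$4/\kappa\le\lambda_1\le1\le\lambda_2\le3$.

Let $A$ have eigenvalues $\lambda_1,\lambda_2$ and eigenvectors $(1,\pm1)/\sqrt2$. Then
$f=\frac12\|\cdot\|_A^2$ lies in $\mathcal Q(\kappa,0)$, and
$-\gamma D=|\gamma|(1+b\zeta)I=bI$. In the eigenbasis take $x_k=(r^k\xi,(-r)^k)$, where
$\lambda_1(1-r)\xi^2=\lambda_2(1+r)$. The definitions of $\lambda_1,\lambda_2$ give
$s_{k+1}=-d_k$, and the choice of $\xi$ gives $\ip{g_{k+1}}{s_{k+1}}=0$. So this is a run of
AT-CFGD with $\eta_k=1$, and
\[
f_{k+1}=r^2f_k\ge(1-16/\kappa)f_k .
\]

\subsection{Large Parameter: A Spiral}\label{sub:spiral}

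Let $\gamma<-1/(8L)$ and $v=2/\sqrt{|\gamma|\kappa}$. Identify $\R^2$ with $\mathbb C$ and
put
\[
x_k=(1-iv)^{-k},\qquad
\lambda=1-\operatorname{Re}(1-iv)^{L+1}=\tfrac12L(L+1)v^2+O_L(v^4).
\]
Then $s_{k+1}=iv\,x_{k+1}$ is orthogonal to $x_{k+1}$, and
\[
x_k-x_{k-L}-\lambda x_k=\big[(1-\lambda)(1-iv)-(1-iv)^{L+1}\big]x_{k+1}.
\]
The bracket has real part zero and imaginary part $Lv+O_L(v^3)$. Hence, for $\kappa$ large
in terms of $L$, the sequence is an orbit of $(\lambda I,I)$, and
$v^2/2\le\lambda\le1/|\gamma|$. Lemma~\ref{lem:double} gives a run on a function in
$\mathcal Q(\kappa,0)$, in four variables, with
\[
f_{k+1}=\frac{f_k}{1+v^2}\ge\Big(1-\frac4{|\gamma|\kappa}\Big)f_k .
\]

\subsection{Nonconstant Diagonal: A Canard}\label{sub:canard}

We now use two matrices that do not commute. Let
\begin{equation}\label{eq:mats}
J=\begin{pmatrix}1&0&0\\0&1&0\\0&0&\delta\end{pmatrix},\qquad
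B_\sigma=\begin{pmatrix}0&-\frac14&1\\-\frac14&0&0\\1&0&\sigma\end{pmatrix}.
\end{equation}
For $|\sigma|\le1/2$ we have $\|B_\sigma\|<2$.

\begin{theorem}\label{thm:canard}
For every $L\ge1$ there are $\delta\in(0,1)$, $\Lambda\ge16$ and $C$ with the following
property. For every $b\ge\Lambda$ and every integer $T\ge\Lambda b$ there are
$\sigma\in[-\frac12,\frac12]$ and $\varepsilon\in[\frac{L}{2T},\frac{15L}{T}]$ such that
$(H,B)=(\varepsilon J,\,bI+B_\sigma)$ has an orbit with
\[
\|x_{k+1}\|_H^2\ge(1-CT^{-2})\,\|x_k\|_H^2\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:canard}.
\end{proof}

Here is an informal description of the orbit. The direction of the gradient travels around
the unit sphere near the equator and makes half a turn every $T$ steps. Let $\theta$ be its
longitude. Each step ends tangent to a level set, so its direction is given by one number,
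its slope $\psi$ relative to the equator. To leading order, the new slope exceeds an average
of the last $L$ slopes by
\[
b^{-1}\big[\sin\theta\,(\psi^2-\tfrac12\psi\cos\theta-1)+\sigma\psi\big].
\]
For $\sigma=0$, the positive root attracts when $-\pi/2<\theta<0$ and repels when
$0<\theta<\pi/2$. We adjust $\sigma$ so that the slope follows this root through the
repelling part as well. At $\theta=\pi/2$ it falls to the negative root, and by the
symmetry $x\mapsto-x$ the motion repeats. The steps stay of size $O(\|Hx_k\|)$, so the
relative decrease per step is only $O(\varepsilon^2)$.

Trajectories that follow a repelling branch are called canards \cite{BCDD}. Closing them up
by tuning a parameter is a known idea for slow-fast flows \cite{BCDD,GI}, and canards of
maps are studied in \cite{EKPS}. Our proof uses no result from that theory. It rests on
barrier estimates and Brouwer's fixed point theorem.

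\appendix

\section{Basic Calculations}\label{app:basic}

We use the orthonormal frame
\begin{align*}
u(\theta,\omega)&=(\cos\omega\cos\theta,\ \cos\omega\sin\theta,\ \sin\omega),\\
t(\theta,\omega)&=(-\sin\theta,\ \cos\theta,\ 0),\\
n(\theta,\omega)&=(-\sin\omega\cos\theta,\ -\sin\omega\sin\theta,\ \cos\omega).
\end{align*}
The substitution $(\theta,\omega)\mapsto(\theta+\pi,-\omega)$ sends $(u,t,n)$ to
$(-u,-t,n)$. Define
\[
P(\theta,\omega,\psi)=\ip{B_\sigma t}{n}(1-\psi^2)
+\big(\ip{B_\sigma n}{n}-\ip{B_\sigma t}{t}\big)\psi .
\]

\begin{lemma}\label{lem:frame}
At $\omega=0$ we have
\begin{align}
\ip{B_\sigma(t+\psi n)}{u}&=\tfrac14+\cos\theta\,(\psi-\tfrac12\cos\theta),\label{eq:q0}\\
P(\theta,0,\psi)&=\sin\theta\,(\psi^2-\tfrac12\psi\cos\theta-1)+\sigma\psi.\label{eq:P0}
\end{align}
For $|\sigma|\le1/2$, each of the functions
\[
P(\theta,0,2)=\sin\theta\,(3-\cos\theta)+2\sigma,\qquad
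-P(\theta,0,\tfrac12\cos\theta)=\sin\theta-\tfrac12\sigma\cos\theta
\]
has derivative greater than $1/2$ for $|\theta|\le\pi/4$. For $\pi/4\le|\theta|\le\pi/2$,
each has the sign of $\theta$ and modulus greater than $1/2$.
\end{lemma}
\begin{proof}
At $\omega=0$ we have $B_\sigma t=(-\frac14\cos\theta,\frac14\sin\theta,-\sin\theta)$ and
$B_\sigma n=(1,0,\sigma)$, which gives the formulas. For $|\theta|\le\pi/4$ the two
derivatives are at least $3/\sqrt2-1$ and $3/(4\sqrt2)$. For $\pi/4\le|\theta|\le\pi/2$ the
two functions, multiplied by the sign of $\theta$, are at least $3/\sqrt2-3/2$ and
$3/(4\sqrt2)$. All four numbers exceed $1/2$.
\end{proof}

From now on $I_k=\{k-L+1,\dots,k\}$ and $(\Delta v)_k=v_k-v_{k-1}$. The next lemma will
control the lengths of the steps.

\begin{lemma}\label{lem:linear}
Fix $L$ and $c_0,C_0>0$. Let $a,b>0$, and let $(a_k)$ be $T$-periodic with
$c_0a\le a_k\le C_0a$ and $|a_k-a_{k-1}|\le C_0a/b$. On $T$-periodic real sequences define
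\[
(\mathcal Ly)_k=\sum_{j\in I_k}y_j+a_ky_{k+1}.
\]
If $a$ and $1/b$ are small enough, then $\mathcal L$ is invertible and
\[
\|\mathcal L^{-1}v\|_\infty\le C\big(\|v\|_\infty+a^{-1}\|\Delta v\|_\infty\big).
\]
The constant $C$ and the required smallness depend only on $L,c_0,C_0$.
\end{lemma}
\begin{proof}
Let $v=\mathcal Ly$, $U=\|y\|_\infty$ and $V=\|\Delta v\|_\infty$. Taking differences gives
\[
y_{j-L}=(1-a_{j-1})y_j+a_jy_{j+1}-(\Delta v)_j .
\]
In particular $y_{k+1}=y_{k+1-L}+O(aU+V)$. Let $Y_k=(y_j)_{j\in I_k}\in\R^L$, and let $\Pi$
be the cyclic shift $(z_1,\dots,z_L)\mapsto(z_2,\dots,z_L,z_1)$. The identities for
$j\in I_k$ give
\[
Y_{k-L}=\big((1-a_k)I+a_k\Pi\big)Y_k+O(V+aU/b+a^2U).
\]
This matrix is normal. On the orthogonal complement of the constant vectors its eigenvalues
are $1-a_k+a_k\zeta$, where $\zeta^L=1$ and $\zeta\ne1$. Their squared moduli are
$1-a_k(1-a_k)|1-\zeta|^2$, so the matrix has norm at most $1-ca$ there, for some $c>0$.

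Let $U'$ be the largest norm of the projection of a vector $Y_k$ on this complement, with
$U'=0$ if $L=1$. It follows that $U'=O(V/a+U/b+aU)$. The mean of the entries of $Y_k$ is
$(v_k-a_ky_{k+1})/L$. Hence
\[
U=O\big(\|v\|_\infty+V/a+(1/b+a)U\big).
\]
We absorb the last term into the left side. The resulting estimate shows that $\mathcal L$
is injective, and hence invertible.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $k\ge L$, and write $W=f_{k-L}-f_{k+1}$, $S=x_k-x_{k-L}$ and $g=g_k$.

First let $f$ be quadratic, and let $m,M$ be the extreme eigenvalues of $A$. The line
search gives $f_j-f_{j+1}=\frac12\|s_{j+1}\|_A^2$ and
$|\ip{g}{d_k}|=\|s_{k+1}\|_A\|d_k\|_A$. Hence $\|s_{k+1}\|_A^2\le2W$ and
$\|S\|_A^2\le2LW$. The identity $\ip gS=\frac12\|S\|_A^2-(f_{k-L}-f_k)$ then gives
$|\ip gS|\le LW$.

Let $\bar a=\max_ja_{jj}\le M$, and write $d_k=g+\gamma\bar aS+e$ with
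$e=\gamma(D-\bar aI)S$. Then
\[
\|e\|^2\le\gamma^2h^2M^2\|S\|^2\le2L\gamma^2h^2\kappa MW,
\]
and
\begin{align*}
\|g\|^2&=\ip g{d_k}-\gamma\bar a\ip gS-\ip ge\\
&\le\sqrt{2MW}\,(\|g\|+\|e\|)+(2\sqrt L+L)|\gamma|MW+\|g\|\|e\|\\
&\le\tfrac12\|g\|^2+3MW+\tfrac32\|e\|^2+3L|\gamma|MW .
\end{align*}
Since $mf_{k+1}\le mf_k\le\frac12\|g\|^2$, we obtain $f_{k+1}\le3LNW$. This says that
$(1+1/(3LN))f_{k+1}\le f_{k-L}$. As $f_k$ is nonincreasing for $k\ge0$, \eqref{eq:upper}
follows.

For general $f$, put $e=d_k-g$. Formula \eqref{eq:dir} and $|\partial_j^2f|\le M$ give
$\|e\|\le\Gamma M\|S\|$. Strong convexity and $\ip{g_{j+1}}{s_{j+1}}=0$ give
$f_j-f_{j+1}\ge\frac m2\|s_{j+1}\|^2$. Thus $\|e\|^2\le2L\Gamma^2\kappa MW$. Smoothness and
the line search give $|\ip g{d_k}|\le\sqrt{2MW}\|d_k\|$. Therefore
\[
\|g\|^2\le\sqrt{2MW}\,(\|g\|+\|e\|)+\|g\|\|e\|\le\tfrac12\|g\|^2+3MW+\tfrac32\|e\|^2 .
\]
Hence $f_{k+1}\le3L(\kappa+\Gamma^2\kappa^2)W$, and we conclude as before. \qed

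\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $N_1=(1+|\gamma|)\kappa$ and $N_2=(h\gamma\kappa)^2$. Take $\delta$ and $\Lambda$
from Theorem~\ref{thm:canard}, and put $C_*=12\Lambda^3/\delta$.

For every $\gamma<0$ and all $\kappa$ large in terms of $L$, Section~\ref{sub:zigzag} or
Section~\ref{sub:spiral} gives a run on a function in
$\mathcal Q(\kappa,0)\subset\mathcal Q(\kappa,h)$ with $f_{k+1}\ge(1-O_L(1/N_1))f_k$. This
proves the theorem when $N_2\le C_*N_1$.

Suppose that $N_2>C_*N_1$. Then $h^2|\gamma|\kappa>C_*$ and $N\le2N_2$. Choose
\[
b=\frac\Lambda h,\qquad T=\Big\lfloor\frac{\delta|\gamma|\kappa}{6b}\Big\rfloor .
\]
The number inside the floor exceeds $2\Lambda b$, so
$T\ge\delta|\gamma|\kappa/(12b)\ge\Lambda b$. Let $(H,B)$ and its orbit be given by
Theorem~\ref{thm:canard}. The eigenvalues of $B$ lie in $[b-2,b+2]$. For
$\kappa\ge360L/\delta$ we have
\[
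|\gamma|\lambda_{\max}(H)\le\frac{15L|\gamma|}{T}\le\frac{180Lb}{\delta\kappa}
\le\frac b2\le\lambda_{\min}(B).
\]
Moreover,
\[
\frac{2\lambda_{\max}(B)}{|\gamma|\lambda_{\min}(H)}
\le\frac{3b}{|\gamma|\delta\varepsilon}\le\frac{6bT}{|\gamma|\delta}\le\kappa,
\qquad
1-\frac{\lambda_{\min}(B)}{\lambda_{\max}(B)}\le\frac4b\le h .
\]
Lemma~\ref{lem:double} gives a run on a function in $\mathcal Q(\kappa,h)$, in six
variables, with $f_{k+1}\ge(1-CT^{-2})f_k$. Finally,
$T^2\ge(\delta/(12\Lambda))^2N_2$ and $N_2\ge N/2$. \qed

\section{Proof of Theorem~\ref{thm:canard}}\label{app:canard}

We define a continuous map of a compact convex set of trial configurations into itself, and
show that a fixed point is an exact orbit. Primes denote the components of the image.

The constants $c,C>0$ and those in $O(\cdot)$ depend only on $L$. We take $\delta\le1/10$
small in terms of $L$, and then $\Lambda$ large in terms of $L$ and $\delta$. Each of
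$1/b$, $b/T$ and $1/T$ is at most $1/\Lambda$. Let $[z]$ denote the point of $[-3,3]$
nearest to $z$, and put
\[
\varpi=(25L)^{-L},\qquad K=480L/\varpi .
\]

\paragraph{Step 1: Trial configurations.}
Let $\mathcal X$ be the set of real sequences $(\theta_k,\omega_k,\psi_k,y_k)_{k\in\mathbb Z}$
and numbers $(\xi_j)_{j\in I_0}$, $\sigma$, $\varepsilon$ such that
\begin{align*}
&\theta_{k+T}=\theta_k+\pi, &&\theta_0=-\tfrac\pi2,\quad
\tfrac1{10T}\le(\Delta\theta)_k\le\tfrac{100}T,\\
&\omega_{k+T}=-\omega_k, &&|(\Delta\omega)_k|\le4\delta(\Delta\theta)_k,\\
&\psi_{k+T}=-\psi_k, &&|\psi_k|\le3,\quad|(\Delta\psi)_k|\le6K/b,\\
&y_{k+T}=y_k, &&|y_k|\le\delta,\\
&\xi_0=0,\quad|\xi_j|\le K/b, &&|\sigma|\le\tfrac12,\quad
\tfrac L{2T}\le\varepsilon\le\tfrac{15L}T .
\end{align*}
This is a nonempty compact convex subset of a finite-dimensional affine space. On
$\mathcal X$ we have $2|\omega_k|=|\omega_{k+T}-\omega_k|\le4\pi\delta$.

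Fix a point of $\mathcal X$. Let $(u_k,t_k,n_k)$ be the frame at $(\theta_k,\omega_k)$, let
$B=bI+B_\sigma$, and put
\[
w_k=t_k+\psi_kn_k,\qquad q_k=\max\big\{\ip{B_\sigma w_k}{u_k},\tfrac15\big\},\qquad
\tau_k=\frac{1+y_k}{Lq_k}.
\]
By \eqref{eq:q0}, $q_k\le13/4+O(\delta)\le4$. Hence
\begin{equation}\label{eq:tau}
0.225\le L\tau_k\le5.5 .
\end{equation}
Define $r_k>0$ by $r_0=1$ and $r_{k-1}/r_k=\|u_k-\varepsilon\tau_kJw_k\|$. This ratio is
$1+O(1/T)$. The intended gradients are $r_ku_k$ and the intended steps are $r_k\tau_kw_k$.
Accordingly we put
\[
p_k=B\sum_{j\in I_k}\frac{r_j}{r_k}\tau_jw_j-u_k .
\]
Under $k\mapsto k+T$, the vectors $u_k,t_k,w_k,p_k$ change sign, while $n_k$, $q_k$,
$\tau_k$ and $r_{k-1}/r_k$ are unchanged.

We seek a configuration that satisfies, for all $k$,
\begin{align}
r_{k-1}u_{k-1}&=r_k(u_k-\varepsilon\tau_kJw_k),\label{eq:goal1}\\
\ip{p_k}{u_{k+1}}&=0,\label{eq:goal2}\\
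\ip{p_k}{n_{k+1}}&=\psi_{k+1}\ip{p_k}{t_{k+1}}.\label{eq:goal3}
\end{align}
Steps 2, 3 and 4 address these equations in turn.

\paragraph{Step 2: The path of the gradient.}
Define small angles $\Theta_k,\Omega_k$ by requiring that $u_k-\varepsilon\tau_kJw_k$ be a
positive multiple of $u(\theta_k-\Theta_k,\omega_k-\Omega_k)$. Since $Jt_k=t_k$, Taylor's
formula gives
\[
\Theta_k=\frac{\varepsilon\tau_k}{\cos\omega_k}+O(T^{-2}),\qquad
\Omega_k=\varepsilon\tau_k\psi_k(\sin^2\omega_k+\delta\cos^2\omega_k)+O(T^{-2}).
\]
Thus $\Theta_k=\varepsilon\tau_k(1+O(\delta^2+1/T))$ and
$|\Omega_k|/\Theta_k\le3\delta+O(\delta^2+1/T)\le4\delta$. Also $\Theta_{k+T}=\Theta_k$ and
$\Omega_{k+T}=-\Omega_k$.

Put $\lambda=\pi/\sum_{k=1}^T\Theta_k$, and set
\[
\varepsilon'=\lambda\varepsilon,\qquad\Delta\theta'=\lambda\Theta,\qquad
\Delta\omega'=\lambda\Omega,\qquad
\theta_0'=-\frac\pi2,\qquad\omega_0'=-\frac\lambda2\sum_{k=1}^T\Omega_k .
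\]
By \eqref{eq:tau}, up to factors $1+O(\delta^2+1/T)$, the number $T\varepsilon'/L$ lies in
$[0.57,14]$ and each $T(\Delta\theta')_k$ lies in $[0.128,77]$. So
$\theta',\omega',\varepsilon'$ satisfy the conditions defining $\mathcal X$.

At a fixed point $\lambda=1$, $\Delta\theta=\Theta$ and $\Delta\omega=\Omega$. Hence
\eqref{eq:goal1} holds there.

\paragraph{Step 3: The lengths of the steps.}
Define the $T$-periodic sequence
\[
E_k=\sum_{j\in I_k}\frac{r_j}{r_k}\tau_j\Big(q_j+\ip{B_\sigma w_j}{u_{k+1}-u_j}
+b\varepsilon\sum_{i=j+1}^{k+1}\frac{r_i}{r_{k+1}}\tau_i\ip{w_j}{Jw_i}\Big)
-\ip{u_k}{u_{k+1}} .
\]
Equation \eqref{eq:goal1} implies
$r_{k+1}u_{k+1}=r_ju_j+\varepsilon\sum_{i=j+1}^{k+1}r_i\tau_iJw_i$. Since $w_j\perp u_j$,
it follows that
\begin{equation}\label{eq:Eis}
E_k=\ip{p_k}{u_{k+1}}\quad\text{if \eqref{eq:goal1} holds and }
q_j=\ip{B_\sigma w_j}{u_j}\text{ for all }j .
\end{equation}

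On all of $\mathcal X$, the sequences $w_k$ and $q_k$ change by $O(1/b)$ per step, and
$u_k$ changes by $O(1/T)$. Put $\chi_k=b\varepsilon\ip{w_k}{Jw_k}/q_k^2$. The double sum in
$E_k$ runs over all pairs $j<i$ in $I_k\cup\{k+1\}$. Using $L\tau_jq_j=1+y_j$, we obtain
\begin{align*}
LE_k&=\sum_{j\in I_k}y_j+\frac{\chi_k}{L}\sum_{j<i}(1+y_j)(1+y_i)+O(1/T)\\
&=(1+\chi_k)\sum_{j\in I_k}y_j+\chi_ky_{k+1}+\frac{L+1}2\chi_k
+O\Big(\frac{\delta^2b+1}T\Big).
\end{align*}
Let $a_k=\chi_k/(1+\chi_k)$. Since $1\le\ip{w_k}{Jw_k}\le10$, we have
$cb/T\le a_k\le Cb/T$ and $a_k-a_{k-1}=O(1/T)$. So Lemma~\ref{lem:linear} applies with
$a=b/T$. With its operator $\mathcal L$, define
\[
R_k=\frac{LE_k}{1+\chi_k}-(\mathcal Ly)_k
=\frac{L+1}2a_k+O\Big(\frac{\delta^2b+1}T\Big),\qquad y'=-\mathcal L^{-1}R .
\]
Then $\|R\|_\infty=O(b/T)$ and $\|\Delta R\|_\infty=O((\delta^2b+1)/T)$. Therefore
\[
\|y'\|_\infty\le C(b/T+\delta^2+1/b)\le\delta .
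\]
At a fixed point $\mathcal Ly=-R$, which means that $E_k=0$ for all $k$.

\paragraph{Step 4: The slopes of the steps.}
For a sequence $z$, write $\bar z_k=\sum_{j\in I_k}\tau_jz_j/\hat\tau_k$, where
$\hat\tau_k=\sum_{j\in I_k}\tau_j$. By \eqref{eq:tau}, each weight in this average is at
least $1/(25L)$. Put
\[
P_k(\psi)=P(\theta_k,\omega_k,\psi),\qquad \mu_k(\psi)=\ip{B(t_k+\psi n_k)}{t_k}.
\]
For $|\psi|\le3$ we have $|P_k(\psi)|\le28$ and $|\mu_k(\psi)-b|\le8$.

The frame changes by $O(1/T)$ per step, so
$p_k=\hat\tau_kB(t_k+\bar\psi_kn_k)-u_k+O(b/T)$. Consequently
\begin{equation}\label{eq:pt}
\begin{aligned}
\ip{p_k}{t_{k+1}}&=\hat\tau_k\,\mu_k(\bar\psi_k)+O(b/T)>0,\\
\ip{p_k}{n_{k+1}}&=\hat\tau_k\big(\bar\psi_k\mu_k(\bar\psi_k)+P_k(\bar\psi_k)\big)+O(b/T).
\end{aligned}
\end{equation}
Define $F_k:\R\to\R$ by
\[
F_k(z)=z+\frac{P_k([z])}{\mu_k([z])}+e_k,
\]
where the number $e_k$ is chosen so that
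\begin{equation}\label{eq:Fdef}
F_k(\bar\psi_k)=\ip{p_k}{n_{k+1}}\big/\ip{p_k}{t_{k+1}} .
\end{equation}
By \eqref{eq:pt}, $e_k=O(1/T)$. The function $F_k(z)-z$ is bounded by $60/b$ and has
Lipschitz constant $O(1/b)$. In particular, $F_k$ is strictly increasing.

Define an auxiliary sequence by
\[
\varphi_j=\xi_j\quad(j\in I_0),\qquad\varphi_{k+1}=F_k(\bar\varphi_k)\quad(0\le k<T).
\]
Let $o_k=\max_{I_k}\varphi-\min_{I_k}\varphi$. For $1\le i\le L$, induction shows that
$\varphi_{k+i}$ is within $60i/b$ of a convex combination of $(\varphi_j)_{j\in I_k}$ in
which $\varphi_k$ has weight at least $(25L)^{-i}$. Hence $o_{k+i}\le o_k+120L/b$ and
$o_{k+L}\le(1-\varpi)o_k+120L/b$. Since $o_0\le2K/b$, we get
\begin{equation}\label{eq:osc}
o_k\le(1-\varpi)^{\lfloor k/L\rfloor}\frac{2K}b+\frac K{2b}.
\end{equation}
It follows that $o_T\le K/b$ and $|\varphi_{k+1}-\varphi_k|\le o_k+60/b\le3K/b$.

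We complete the definition of the map by
\[
\psi_k'=\Big[\varphi_k-\frac kT\varphi_T\Big]\quad(0\le k\le T),\qquad
\xi_j'=\varphi_T-\varphi_{T+j}\quad(j\in I_0),
\]
and by letting $\sigma'$ be the point of $[-\frac12,\frac12]$ nearest to $\sigma-\varphi_T$.
Since $\psi_0'=\psi_T'=0$, we can extend $\psi'$ by $\psi_{k+T}'=-\psi_k'$. The bounds above
give $|\Delta\psi'|\le6K/b$ and $|\xi_j'|\le K/b$.

All these operations are continuous, and the image lies in $\mathcal X$. By Brouwer's
theorem the map has a fixed point. We work at that point from now on.

\paragraph{Step 5: Two barriers.}
Let $\omega(\theta)$ interpolate the points $(\theta_k,\omega_k)$ linearly, and put
$\ell(\theta)=\frac12\cos\theta-\delta$. On $[-\pi/2,\pi/2]$ consider
\[
Q^+(\theta)=P(\theta,\omega(\theta),2),\qquad
Q^-(\theta)=-P(\theta,\omega(\theta),\ell(\theta)).
\]
The function $\omega$ is $O(\delta)$ and has Lipschitz constant at most $4\delta$. So
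$Q^\pm$ differ from the two functions of Lemma~\ref{lem:frame} by $O(\delta)$, both in
supremum norm and in Lipschitz seminorm. Hence $Q^\pm$ has a unique zero
$\theta^\pm\in(-\pi/4,\pi/4)$, and
\begin{equation}\label{eq:zero}
c\le\frac{Q^\pm(\theta)}{\theta-\theta^\pm}\le C\qquad(\theta\ne\theta^\pm).
\end{equation}
We claim that, for $0\le k\le T$,
\begin{align}
\varphi_k&\le2+\delta&&\text{if }\theta_k\le\theta^+\text{ or }\varphi_T\le0,
\label{eq:barU}\\
\varphi_k&\ge\tfrac12\cos\theta_k-2\delta&&\text{if }\theta_k\le\theta^-
\text{ or }\varphi_T\ge0.\label{eq:barL}
\end{align}

For \eqref{eq:barU}, put $z_k=\varphi_k-2$ and $\Phi_k(z)=F_k(2+z)-2$, and use the sign
$+$ below. For \eqref{eq:barL}, put $\ell_k=\ell(\theta_k)$, $z_k=\ell_k-\varphi_k$ and
$\Phi_k(z)=\ell_{k+1}-F_k(\bar\ell_k-z)$, and use the sign $-$. In both cases we must show
that $z_k\le\delta$. We have $z_j\le0$ on $I_0$ and $z_{k+1}=\Phi_k(\bar z_k)$. The function
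$\Phi_k$ is strictly increasing, has Lipschitz constant $1+O(1/b)$, and satisfies
\[
\Phi_k(0)=\frac{Q^\pm(\theta_k)}{b+O(1)}+O(1/T).
\]
By \eqref{eq:zero}, there is $C_1=C_1(L)$ that splits the indices into three consecutive
ranges with the following properties.
\begin{enumerate}
\item If $\theta_k<\theta^\pm-C_1b/T$, then $\Phi_k(0)\le0$. By induction $z_{k+1}\le0$
throughout this range.
\item If $|\theta_k-\theta^\pm|\le C_1b/T$, then $\Phi_k(0)=O(1/T)$. Here
$Z_k=\max\{0,\max_{j\le k}z_j\}$ satisfies $Z_{k+1}\le(1+C/b)Z_k+C/T$. This range contains
$O(b)$ indices, so $Z_k=O(b/T)\le\delta$ throughout it.
\item If $\theta_k>\theta^\pm+C_1b/T$, then $\Phi_k(0)\ge0$. If $z$ were positive on all of
$I_k$ for such a $k\le T$, it would remain positive, and we would have $z_T>0$. But the sign
condition on $\varphi_T$ gives $z_T\le-2$ in the first case and $z_T\le-\delta$ in the
second. So $\min_{I_k}z\le0$, and \eqref{eq:osc} gives $z_k\le C/b\le\delta$.
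\end{enumerate}
The sign condition on $\varphi_T$ was used only in the third range. This proves the claim.

\paragraph{Step 6: The slope returns to zero.}
We show that $\varphi_T=0$. Otherwise, since $\sigma'=\sigma$, either $\sigma=\frac12$ and
$\varphi_T<0$, or $\sigma=-\frac12$ and $\varphi_T>0$. In the first case
$Q^-(0)=-\frac14+O(\delta)<0$, so $\theta^->0$. In the second case
$Q^+(0)=-1+O(\delta)<0$, so $\theta^+>0$. In either case both \eqref{eq:barU} and
\eqref{eq:barL} apply whenever $\theta_k\le0$.

Consider the indices with $-1/100\le\theta_k\le0$. They are consecutive, and there are at
least $10^{-4}T-1$ of them. For each of them, $\varphi_j\in[0.4,3]$ for all $j\in I_k$. By
\eqref{eq:P0},
\[
|P_k(\bar\varphi_k)-\sigma\bar\varphi_k|\le0.08+O(\delta)\le0.1 .
\]
If $\sigma=\frac12$, it follows that $P_k(\bar\varphi_k)\ge0.1$, and hence
$\varphi_{k+1}\ge\bar\varphi_k+1/(20b)$. Then $\min_{I_k}\varphi$ increases by at least
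$1/(20b)$ every $L$ steps. If $\sigma=-\frac12$, then $\max_{I_k}\varphi$ decreases at the
same rate. The total change is at least $cT/b\ge c\Lambda>3$, a contradiction.

\paragraph{Step 7: The fixed point is a slow orbit.}
Since $\varphi_T=0$, both barriers hold for $0\le k\le T$. In particular
$|\varphi_k|\le3$, so $\psi_k=\psi_k'=\varphi_k$ for these $k$. For $j\in I_0$ we also have
\[
\varphi_j=\xi_j=\xi_j'=-\varphi_{T+j}=-\psi_{T+j}=\psi_j .
\]
Hence $\psi_{k+1}=F_k(\bar\psi_k)$ for $0\le k<T$. By \eqref{eq:Fdef} and the symmetry under
$k\mapsto k+T$, equation \eqref{eq:goal3} holds for all $k$.

For $0\le k\le T$ we have $\cos\theta_k\ge0$. So \eqref{eq:q0} and \eqref{eq:barL} give
$\ip{B_\sigma w_k}{u_k}\ge\frac14-O(\delta)>\frac15$. By periodicity,
$q_k=\ip{B_\sigma w_k}{u_k}$ for all $k$. Step 2 gives \eqref{eq:goal1}. Step 3 and
\eqref{eq:Eis} then give \eqref{eq:goal2}.

Put $H=\varepsilon J$ and $x_k=r_kH^{-1}u_k$. By \eqref{eq:goal1}, $s_k=r_k\tau_kw_k$. This
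vector is nonzero and orthogonal to $Hx_k$, and
\[
B(x_k-x_{k-L})-Hx_k=r_kp_k .
\]
By \eqref{eq:goal2} and \eqref{eq:goal3}, $p_k=\ip{p_k}{t_{k+1}}w_{k+1}$. By \eqref{eq:pt},
this is a positive multiple of $s_{k+1}$. So $(x_k)$ is an orbit of $(H,B)$.

Finally, $\|s_{k+1}\|\le Cr_{k+1}=C\|Hx_{k+1}\|$ and $\|H\|=\varepsilon=O(1/T)$. Therefore
\[
\|x_k\|_H^2-\|x_{k+1}\|_H^2=\|s_{k+1}\|_H^2\le C\varepsilon\|Hx_{k+1}\|^2
\le C\varepsilon^2\|x_{k+1}\|_H^2\le CT^{-2}\|x_k\|_H^2 .
\]
This proves the theorem. \qed

\end{document}
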